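# A Short Proof of Model Recovery by Thresholded Estimators

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that we observe

$$Y=X\beta+\varepsilon,$$

with known $X\in\mathbb R^{n\times p}$, unknown $\beta\in\mathbb R^p$ and noise $\varepsilon\in\mathbb R^n$. For a response $y\in\mathbb R^n$ and a tuning parameter $\lambda>0$, the penalized least squares estimators of $\beta$ are the elements of

$$S_{X,\lambda\mathrm{pen}}(y):=\underset{b\in\mathbb R^p}{\arg\min}\ f_y(b),\qquad f_y(b):=\tfrac12\|y-Xb\|_2^2+\lambda\,\mathrm{pen}(b).$$

Here pen is a *polyhedral gauge*, that is, a non-negative function of the form

$$\mathrm{pen}(x)=\max\{u_1'x,\dots,u_l'x\},\qquad u_1,\dots,u_l\in\mathbb R^p.$$

LASSO, SLOPE and generalized LASSO are of this type. The main theorem of Tardivel, Skalski, Graczyk and Schneider (2021, Theorem 3) says exactly when thresholding such an estimator reveals the structure of a strong signal. We give a short proof of a stronger statement, by writing down a minimizer instead of analyzing a limit.

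### 1.1 Model pattern recovery by thresholded estimators

The following notions are those of Tardivel et al. (2021). The symbol $\partial_{\mathrm{pen}}$ denotes the subdifferential of pen.

**Definition 1** (Model pattern, accessibility, thresholding)**.**

- *Vectors $x,\tilde x\in\mathbb R^p$ share their* model pattern *if $\partial_{\mathrm{pen}}(x)=\partial_{\mathrm{pen}}(\tilde x)$.*
- *The model pattern of $\beta$ is* accessible *if, for some $y\in\mathbb R^n$, it is the model pattern of an element of $S_{X,\lambda\mathrm{pen}}(y)$.*
- *A* thresholded estimator *of $\hat\beta\in S_{X,\lambda\mathrm{pen}}(y)$ is any $\hat u$ with $\partial_{\mathrm{pen}}(\hat\beta)\subset\partial_{\mathrm{pen}}(\hat u)$.*

Accessibility does not depend on $\lambda$, as the first lines of Section 4.2 show. For the $\ell_1$ norm, the model pattern is the sign vector, and setting small components to zero gives a thresholded estimator.

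Tardivel et al. (2021) prove that an inaccessible pattern is never recovered by thresholding. They also prove that an accessible pattern is recovered from

$$y^k:=X(k\beta)+\varepsilon$$

for all large $k$. This second part assumes *uniform uniqueness*: $S_{X,\lambda\mathrm{pen}}(y)$ is a singleton $\{\hat\beta(y)\}$ for every $y$.

### 1.2 Earlier results and proofs

**Convergence of the rescaled estimator.** The LASSO case is due to Tardivel and Bogdan (2018). For polyhedral gauges, most of the work in Tardivel et al. (2021) goes into showing that $\hat\beta(y^k)/k\to\beta$ (their Lemmas 8 and 9). They bound the upper limits of the penalty and of the fit, obtain compactness from asymptotic cones, extract subsequences, and identify the limit points through uniqueness. The later article of Graczyk et al. (2026) also assumes uniqueness. Our comparison is with the 2021 proof, as we have not examined the appendix of the later article.

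**Robust recovery.** Dividing by $k$ gives a small-noise problem. If $\beta$ is the only minimizer of pen on $\{b:Xb=X\beta\}$, the same convergence follows from Proposition 3.1 of Fadili et al. (2021), again by a limit point argument. One can also pass from uniqueness to sharpness of this minimum, and from sharpness to an error bound (Grasmair et al., 2011; Fadili et al., 2021). Both routes estimate the distance from an unknown minimizer to the signal.

### 1.3 Model pattern recovery through an explicit minimizer

Our proof needs no convergence argument, error estimate or uniqueness. It rests on one function, which does not involve $k$:

$$L(h):=\tfrac12\|\varepsilon-Xh\|_2^2+\lambda g(h),\qquad g(h):=\max_{s\in\partial_{\mathrm{pen}}(\beta)}s'h. \tag{1}$$

Accessibility implies that $L$ has a minimizer $\hat h$. One line of inequalities then shows that $k\beta+\hat h\in S_{X,\lambda\mathrm{pen}}(y^k)$ for all large $k$.

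The function $g$ is the directional derivative of pen at $\beta$, and substituting it for the penalty is an established idea. It gives the large-sample limit problems of Knight and Fu (2000) and Hejný et al. (2024), and the small-noise approximations of Oymak et al. (2013) and Thrampoulidis et al. (2015). It is also classical that this substitution is locally exact for polyhedral functions. The existence of $\hat h$ is an instance of the theorem of Frank and Wolfe (1956), although we prove it directly. Our contribution is to observe that these ideas yield the recovery theorem from accessibility alone.

We keep, and reprove, two short arguments of Tardivel et al. (2021): the one for necessity, and the continuity observation in their Lemma 10.

### 1.4 Notations

- $[l]:=\{1,\dots,l\}$, and $I(x):=\{i\in[l]:u_i'x=\mathrm{pen}(x)\}$ is the set of indices active at $x$.
- $B^*:=\mathrm{conv}\{u_1,\dots,u_l\}$ and $\mathrm{row}(X):=\{X'z:z\in\mathbb R^n\}$.
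- $B_\infty(a,r)$ is the closed $\ell_\infty$ ball with center $a$ and radius $r$.
- $x^\tau$ is $x$ with all components of absolute value at most $\tau$ set to zero.

## 2 Necessary and sufficient condition for recovery by thresholding

**Theorem 1.** *Let* pen *be a polyhedral gauge, $X\in\mathbb R^{n\times p}$ and $\beta\in\mathbb R^p$.*

**Necessary condition:** *Suppose that the model pattern of $\beta$ is not accessible. Then $\partial_{\mathrm{pen}}(\hat\beta)\not\subset\partial_{\mathrm{pen}}(\beta)$ for all $y\in\mathbb R^n$, $\lambda>0$ and $\hat\beta\in S_{X,\lambda\mathrm{pen}}(y)$. Hence no thresholded estimator has the model pattern of $\beta$.*

**Sufficient condition:** *Suppose that the model pattern of $\beta$ is accessible, and let $\lambda>0$ and $\varepsilon\in\mathbb R^n$. Then $L$ has a minimizer $\hat h$. Moreover, there is $\delta>0$, depending only on* pen *and $\beta$, such that whenever $k>0$ and $\|\hat h\|_\infty\le\tau\le k\delta/2$,*

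$$\hat\beta^k:=k\beta+\hat h\ \in\ S_{X,\lambda\mathrm{pen}}(y^k)$$

*and*

$$\begin{cases}\forall u\in B_\infty(\hat\beta^k,\tau),&\partial_{\mathrm{pen}}(u)\subset\partial_{\mathrm{pen}}(\beta),\\ \exists\hat u\in B_\infty(\hat\beta^k,\tau),&\partial_{\mathrm{pen}}(\hat u)=\partial_{\mathrm{pen}}(\beta)\supset\partial_{\mathrm{pen}}(\hat\beta^k).\end{cases}\tag{2}$$

*In particular, $\hat u$ is a thresholded estimator of $\hat\beta^k$ with the model pattern of $\beta$, and it maximizes $\dim\partial_{\mathrm{pen}}(u)$ over this ball.*

Fix any $\tau>\|\hat h\|_\infty$ and put $k_0:=\lceil2\tau/\delta\rceil$. Under uniform uniqueness, $\hat\beta^k=\hat\beta(y^k)$ for all $k\ge k_0$, so Theorem 1 contains all of Theorem 3 of Tardivel et al. (2021). It also shows that the error $\hat\beta(y^k)-k\beta$ is eventually constant, and that one threshold serves for all $k\ge k_0$.

**Example 1.** We take the LASSO design used by Tardivel et al. (2021), with $\lambda=1$ and $\varepsilon=0$:

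$$X=\begin{pmatrix}5/6&1&0\\1/3&0&1\end{pmatrix},\qquad\beta=(1,0,0)'.$$

Here $g(h)=h_1+|h_2|+|h_3|$. The vector $\hat h=(-3/2,1/4,0)'$ minimizes $L$, because $-X'X\hat h=(1,1,1/2)'$ is a subgradient of $g$ at $\hat h$. Thus $\hat\beta^k=(k-3/2,\,1/4,\,0)'$. The spurious second component persists however strong the signal is, but the threshold $\tau=3/2$ gives the correct sign for every $k>3$.

**Remark 1.** Without uniqueness, (2) cannot be required of every minimizer. Take LASSO with $X=(1\ \ 1)$, $\beta=(1,0)'$ and $\varepsilon=\lambda$. Both $(k,0)'$ and $(0,k)'$ minimize $f_{y^k}$, and the subdifferential at the second point is not contained in the one at $\beta$.

### 2.1 Recovery by thresholded generalized LASSO

The formula for $\hat\beta^k$ also gives Theorem 4 of Tardivel et al. (2021).

**Corollary 1.** *Let $\mathrm{pen}=\|D\cdot\|_1$ with $D\in\mathbb R^{m\times p}$.*

*i) If the model pattern of $\beta$ is not accessible, then $\mathrm{sign}([D\hat\beta]^\tau)\ne\mathrm{sign}(D\beta)$ for all $y$, $\lambda>0$, $\hat\beta\in S_{X,\lambda\mathrm{pen}}(y)$ and $\tau\ge0$.*

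*ii) If it is accessible and $\tau:=\|D\hat h\|_\infty$, then $\mathrm{sign}([D\hat\beta^k]^\tau)=\mathrm{sign}(D\beta)$ for all large $k$. In particular, the support of $D\beta$ comes first when the components of $D\hat\beta^k$ are sorted by decreasing absolute value.*

## 3 Necessary and sufficient condition for uniqueness

The pattern of $0$ is accessible, since $0\in S_{X,\lambda\mathrm{pen}}(0)$. Theorem 1 with $\beta=0$ and $\varepsilon=y$ therefore shows that $S_{X,\lambda\mathrm{pen}}(y)$ is never empty, a fact proved separately in Graczyk et al. (2026, Proposition C.1). So uniform uniqueness can fail only through multiple minimizers. For completeness we include the criterion for this, which the proof of Theorem 1 does not use.

**Theorem 2** (Tardivel et al., 2021, Theorem 1)**.** *Let* pen *be a polyhedral gauge, $X\in\mathbb R^{n\times p}$ and $\lambda>0$. Uniform uniqueness fails if and only if $\mathrm{row}(X)$ meets a face $F$ of $B^*$ with $\dim F<\dim\ker(X)$.*

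For norms, this is due to Schneider and Tardivel (2022). We keep the minimal face argument of Tardivel et al. (2021). Their two cases are merged into one dimension count, and their lemma on fitted values is replaced by one inequality.

## 4 Appendix

### 4.1 Facts about polyhedra and subdifferentials

The proof of Theorem 1 uses three textbook facts.

**(F1)** The subdifferential of a finite maximum is $\partial_{\mathrm{pen}}(x)=\mathrm{conv}\{u_i:i\in I(x)\}$ (Hiriart-Urruty and Lemaréchal, 1993, Chapter VI).

**(F2)** First-order optimality: $b\in S_{X,\lambda\mathrm{pen}}(y)$ if and only if $X'(y-Xb)/\lambda\in\partial_{\mathrm{pen}}(b)$ (by Rockafellar, 1970, Theorem 23.8).

**(F3)** A linear image of a polyhedron is a polyhedron, hence closed. This is Fourier–Motzkin elimination (see also Rockafellar, 1970, Theorem 19.3).

### 4.2 Proof of Theorem 1

*Proof: Necessary condition.* Suppose that $\partial_{\mathrm{pen}}(\hat\beta)\subset\partial_{\mathrm{pen}}(\beta)$ for some $\hat\beta\in S_{X,\lambda\mathrm{pen}}(y)$. By (F2), the vector $z:=(y-X\hat\beta)/\lambda$ satisfies

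$$X'z\in\partial_{\mathrm{pen}}(\beta).\tag{3}$$

By (F2) again, $\beta\in S_{X,\mu\mathrm{pen}}(X\beta+\mu z)$ for every $\mu>0$. So the pattern of $\beta$ is accessible, for every tuning parameter. $\square$

*Proof: Sufficient condition.* As just seen, accessibility provides $z$ satisfying (3). By (F1), $g(h)=\max_{i\in I(\beta)}u_i'h$.

**1) The penalty near $k\beta$.** For all $k>0$ and $h\in\mathbb R^p$,

$$\mathrm{pen}(k\beta+h)\ \ge\ \max_{i\in I(\beta)}u_i'(k\beta+h)\ =\ k\,\mathrm{pen}(\beta)+g(h).\tag{4}$$

The strict inequalities $u_i'\beta<\mathrm{pen}(\beta)$ for $i\notin I(\beta)$ persist on some ball $B_\infty(\beta,\delta)$ with $\delta>0$. If $\|h\|_\infty\le k\delta$, it follows that $I(k\beta+h)=I(\beta+h/k)\subset I(\beta)$. Thus, using (F1),

$$\|h\|_\infty\le k\delta\ \Longrightarrow\ \text{(4) is an equality and }\partial_{\mathrm{pen}}(k\beta+h)\subset\partial_{\mathrm{pen}}(\beta).\tag{5}$$

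**2) Existence of $\hat h$.** Minimizing $L$ amounts to minimizing $q(v,t):=\frac12\|\varepsilon-v\|_2^2+\lambda t$ over

$$C:=\{(Xh,t):h\in\mathbb R^p,\ t\ge u_i'h\ \text{ for all }i\in I(\beta)\}.$$

This set contains $(0,0)$ and is closed by (F3). By (3), $g(h)\ge z'Xh$, so $t\ge z'v$ on $C$. Hence the points of $C$ with $q(v,t)\le c:=q(0,0)$ satisfy

$$\tfrac12\|\varepsilon-v\|_2^2+\lambda z'v\le c\qquad\text{and}\qquad z'v\le t\le c/\lambda.$$

The first condition bounds $v$, and the second then bounds $t$. So the minimum is attained.

**3) Conclusion.** Let $\|\hat h\|_\infty\le\tau\le k\delta/2$. For every $h\in\mathbb R^p$, using in turn (4), the minimality of $\hat h$ and (5),

$$f_{y^k}(k\beta+h)\ \ge\ \lambda k\,\mathrm{pen}(\beta)+L(h)\ \ge\ \lambda k\,\mathrm{pen}(\beta)+L(\hat h)\ =\ f_{y^k}(k\beta+\hat h).$$

Thus $\hat\beta^k\in S_{X,\lambda\mathrm{pen}}(y^k)$. The ball $B_\infty(\hat\beta^k,\tau)$ lies in $B_\infty(k\beta,k\delta)$, so (5) gives the first line of (2). The same ball contains $\hat u:=k\beta$, and $I(k\beta)=I(\beta)$, which gives the second line. $\square$

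### 4.3 Proof of Corollary 1

*Proof.* i) Write $\|Dx\|_1=\max_{\sigma\in\{-1,1\}^m}\sigma'Dx$. A vector $\sigma$ is active at $x$ exactly when it agrees with $\mathrm{sign}(Dx)$ on the support of $Dx$. If $\mathrm{sign}([D\hat\beta]^\tau)=\mathrm{sign}(D\beta)$, every $\sigma$ active at $\hat\beta$ is therefore active at $\beta$. Then $\partial_{\mathrm{pen}}(\hat\beta)\subset\partial_{\mathrm{pen}}(\beta)$ by (F1), contradicting Theorem 1.

ii) We have $D\hat\beta^k=kD\beta+D\hat h$. If $[D\beta]_i=0$, then $|[D\hat\beta^k]_i|\le\tau$. Otherwise, once $k|[D\beta]_i|>2\tau$, the component $[D\hat\beta^k]_i$ has the sign of $[D\beta]_i$ and exceeds $\tau$ in absolute value. $\square$

### 4.4 Proof of Theorem 2

A non-empty face of $B^*$ is the set where a linear form $s\mapsto s'b$ is maximal on $B^*$. This set is $\mathrm{conv}\{u_i:i\in I(b)\}=\partial_{\mathrm{pen}}(b)$. We also use two standard properties of polytopes: a face of a face is a face, and every relative boundary point lies in a proper face (Ziegler, 1995, Chapter 2).

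*Proof.* ($\Longleftarrow$) Let $X'z\in F=\partial_{\mathrm{pen}}(b)$ with $\dim F<\dim\ker(X)$. The span of $F-X'z$ has dimension $\dim F$, so some non-zero $h\in\ker(X)$ is orthogonal to it. Since $z'Xh=0$, the vector $h$ is orthogonal to $F$ itself. Apply (5) with $\beta=b$ and $k=1$, after scaling $h$ down: this gives $\mathrm{pen}(b+h)=\mathrm{pen}(b)$. By (F2), $b\in S_{X,\lambda\mathrm{pen}}(Xb+\lambda z)$. The point $b+h$ has the same fit and penalty, so it is a second minimizer.

($\Longrightarrow$) Write two distinct minimizers of $f_y$ as $b\pm h$. By convexity $b$ is also a minimizer, so $\mathrm{row}(X)$ meets $\partial_{\mathrm{pen}}(b)$ by (F2). For all $s,\tilde s\in\partial_{\mathrm{pen}}(b)$, the subgradient inequality gives

$$0=f_y(b+h)+f_y(b-h)-2f_y(b)\ \ge\ \|Xh\|_2^2+\lambda(s-\tilde s)'h.$$

Taking $s=\tilde s$ shows that $Xh=0$. Exchanging $s$ and $\tilde s$ then shows that $(s-\tilde s)'h=0$.

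Let $F$ be a minimal face of $\partial_{\mathrm{pen}}(b)$ among those meeting $\mathrm{row}(X)$, and let $V$ be the span of $F-F$. Then $V\cap\mathrm{row}(X)=\{0\}$. Otherwise, moving from a point of $F\cap\mathrm{row}(X)$ along a non-zero vector of this intersection would reach a proper face of $F$ without leaving $\mathrm{row}(X)$. Both $V$ and $\mathrm{row}(X)$ are orthogonal to $h\ne0$. Therefore $\dim F+\mathrm{rk}(X)\le p-1$, that is, $\dim F<\dim\ker(X)$. $\square$
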